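# Optimal Robustness of Weighted Banzhaf Values under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data values are computed from noisy trainings, so two runs of one method may rank the data differently. Li and Yu (2023) observed that the most consistent rankings come from weighted Banzhaf values. They explained this for exactly computed semi-values under a three-parameter noise model, and asked how to find the best value in advance. We show that no noise model is needed once trainings are counted, and that the comparison extends from semi-values to general methods.

We score a method by its run-to-run signal-to-noise ratio, in the worst case over utilities with the same noise levels and, up to rotation, the same values. Let $\gamma_s$ be the ratio of explained to unexplained variance in the best additive fit on subsets of size $s$. With $n$ data and $m$ trainings, every method that never exactly reverses the values scores at most $(C+o(1))\frac mn\max_s\gamma_s$, however adaptive, nonlinear or biased it is. Here $C=4$ in general. Under regularity conditions on the dependence on $s$, we obtain $C=1$, and a weighted Banzhaf value attains the bound for $m\gg n$. With bounded kurtosis, a nearly optimal weight can be chosen from $O(\log n\log\log n)$ trainings. Among unbiasedly estimated semi-values, a weighted Banzhaf value is optimal for large budgets without any regularity condition.

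## 1 Introduction

Data valuation assigns an importance to each training datum, usually by retraining a model on many subsets (Ghorbani and Zou 2019; Kwon and Zou 2022). Each retraining depends on a random seed, and only a tiny fraction of the subsets can be visited. A valuation is of little use unless a second run reproduces it.

Wang and Jia (2023) advocated the Banzhaf value on these grounds. Li and Yu (2023) then found that, on each of twenty datasets, a *weighted* Banzhaf value was the most consistent of the values they tested, with a weight that changed between datasets. They proved that this family contains the most robust semi-value when the noise covariance is a Kronecker power of a $2\times2$ matrix. They also noted that this model is idealized, and left open how to determine the best value beforehand. Moreover, their theorem assumes all $2^n$ evaluations, and it does not say whether a method outside the semi-values could do better.

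In this work, we ask how reproducible *any* method can be with $m$ trainings. Our contributions are as follows:

1. First, we bound the robustness of general valuation methods under arbitrary noise (Theorem 1). Under regularity conditions, a weighted Banzhaf value meets the bound, including the leading constant (Corollary 1).
2. Second, we determine the best attainable robustness of each semi-value. It is maximized by a weighted Banzhaf value for every utility and every noise (Theorem 2).
3. Third, we prove an average-case bound that applies to Spearman's rank correlation (Theorem 3 and Corollary 2).
4. Last, we show how to choose the weight with far fewer trainings than there are data (Proposition 4).

## 2 Background

### 2.1 Notations

Let $n\ge4$ be the number of data, $d=n-1$, and $s=|S|$. Adding a constant to all values does not change a ranking, so we work in $H=\mathbf 1^\perp\subset\mathbb R^n$, with orthogonal projection $\Pi$. We write $C$ for universal constants, and $C_L$ for constants depending only on $L$.

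A *stochastic utility function* $v$ is a random vector $(v(S))_{S\subseteq[n]}$ with finite second moments. Its joint law is arbitrary. Each seed labels an independent copy of $v$, and one evaluation reveals one entry of one copy.

A *method* $\mathcal A$ with budget $m$ makes at most $m$ evaluations and returns a square-integrable random vector $X\in H$. It may choose subsets and seeds randomly and adaptively, and it may reuse seeds. Different runs are independent. Define

$$\operatorname{snr}(\mathcal A,v)=\frac{\|\mathbb EX\|^2}{\mathbb E\|X-\mathbb EX\|^2},$$

which is taken to be $0$ if $\mathbb EX=0$. Two runs $X,X'$ have correlation $\mathbb E\langle X,X'\rangle/\mathbb E\|X\|^2=\operatorname{snr}/(1+\operatorname{snr})$. If $X$ is a centered vector of ranks, this is the expected Spearman coefficient between the runs.

For $1\le s\le d$, put

$$c_s=\sqrt{\frac{n(n-1)}{s(n-s)}},\qquad z_S=c_s\Pi\mathbf 1_S .$$

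Then $\|z_S\|^2=d$. If $S$ is uniform among subsets of size $s$, symmetry gives $\mathbb Ez_S=0$ and $\mathbb Ez_Sz_S^\top=\Pi$. Averaging over such an $S$ and the seed, define

$$\mu_s=\mathbb Ev(S),\qquad\theta_s=\mathbb E[v(S)z_S],\qquad\sigma_s^2=\mathbb E\big(v(S)-\mu_s-\langle\theta_s,z_S\rangle\big)^2 .$$

Thus $\mu_s+\langle\theta_s,z_S\rangle$ is the best additive fit at size $s$. The residual variance $\sigma_s^2$ contains both the training noise and the interactions among data. Set

$$\gamma_s=\frac{\|\theta_s\|^2}{\sigma_s^2},\qquad\gamma^*=\gamma_{s^*}=\max_s\gamma_s,\qquad b_s=\frac{\theta_s}{\sigma_s\sqrt{\gamma^*}},$$

so that $\|b_s\|\le1$. Throughout, we assume the nondegeneracy conditions $\sigma_s>0$ for all $s$ and $\gamma^*>0$.

### 2.2 Semi-values

A probabilistic value has the form

$$\phi_i(v)=\sum_{S\subseteq[n]\setminus i}p_{s+1}\big(v(S\cup i)-v(S)\big),$$

where $p_s\ge0$ and $\sum_s\binom{n-1}{s-1}p_s=1$. It is a semi-value if $p_s=\int w^{s-1}(1-w)^{n-s}\,\mathrm dP(w)$ for a probability distribution $P$ on $[0,1]$ (Dubey et al. 1981). The uniform distribution gives the Shapley value. The Dirac distribution $\delta_w$ gives the $w$-weighted Banzhaf value. We write $\psi(v;P)=\Pi\phi(\mathbb Ev;P)$.

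It is classical that these values depend only on the additive part of $v$ at each size (see Fried 2026 and the references therein). We use the following form of this fact.

**Proposition 1.** *For every probabilistic value, $\Pi\phi(\mathbb Ev)$ is a fixed non-negative combination of $\theta_1,\dots,\theta_d$. For a semi-value,*

$$\psi(v;P)=\sum_{s=1}^da_s(P)\theta_s,\qquad a_s(P)=c_s\int\beta_s(w)\,\mathrm dP(w),$$

*where $\beta_s(w)=\binom{n-2}{s-1}w^{s-1}(1-w)^{n-1-s}$.*

### 2.3 Robustness in Data Valuation

Wang and Jia (2023) compare semi-values by their safety margin, Li and Yu (2023) by the determinant of their covariance, and Tamine et al. (2025) by their sensitivity to the choice of utility. These criteria concern exact values. Kwon and Zou (2022) motivated Beta Shapley by the signal-to-noise ratio of marginal contributions at each size, a precursor of our $\gamma_s$. Ilyas et al. (2022) observed that the most useful subsampling fraction for datamodels varies between settings.

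Another line of work fixes the value and optimizes the sampling distribution or a control variate (Li and Yu 2024; Witter et al. 2025; Li et al. 2026). The closest is Liu et al. (2026), who minimize the first-order mean squared error within a class of regular estimators. Here the value itself is optimized too, and the limits hold for algorithms of arbitrary form.

## 3 Main Work

We first give the estimator that attains our bounds. We then prove the bounds, and finally show how to choose the weight.

### 3.1 Efficient Estimator for Weighted Banzhaf Values

We use maximum sample reuse (Wang and Jia 2023) with a linear regression adjustment (Witter et al. 2025). Let $q$ be a distribution on $[d]$. To *sample from $q$* means to draw $s\sim q$, then a uniform subset of that size, and to evaluate it with a fresh seed. For $m\ge25d$, let $\eta=\sqrt{d/m}$, $K=\lceil1/\eta\rceil$ and $M=m-2dK$. The estimator $\mathrm{MSR}(q)$ has three stages.

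1. For each $s$, let $\hat\mu_s$ be the mean of $K$ samples from $\delta_s$.
2. Let $\tilde\theta$ be the mean of $(v(S)-\hat\mu_s)z_S$ over $dK$ samples from $q$.
3. Return $\tilde\theta$ plus the mean of $(v(S)-\hat\mu_s-\langle\tilde\theta,z_S\rangle)z_S$ over $M$ further samples from $q$.

Write

$$\theta(q)=\sum_sq_s\theta_s,\qquad\sigma(q)^2=\sum_sq_s\big(\sigma_s^2+\|\theta_s-\theta(q)\|^2\big).$$

**Proposition 2.** *The output of $\mathrm{MSR}(q)$ satisfies $\mathbb EX=\theta(q)$ and*

$$\mathbb E\|X-\theta(q)\|^2\le\frac{d\,\sigma(q)^2}{m}\cdot\frac{1+3\eta(1+\gamma^*)}{1-4\eta}.$$

We write $\mathrm{WB}(w)$ for this estimator with $q_s\propto c_s\beta_s(w)$. By Proposition 1, it is unbiased for the centered $w$-weighted Banzhaf value, up to a known positive factor.

### 3.2 Robustness under Arbitrary Noises

On a single $v$, a method could simply have the answer built in. Li and Yu (2023) take the worst case over distributions with given second moments. We follow that principle, and also hide which data are the valuable ones.

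**Definition 1** (Robustness). Let $[v]$ be the set of stochastic utility functions $v'$ for which there is an orthogonal map $Q$ of $H$ with

$$\mu_s(v')=\mu_s,\qquad\sigma_s(v')=\sigma_s,\qquad\theta_s(v')=Q\theta_s\qquad\text{for all }s\in[d].$$

The robustness of a method is $\operatorname{Rob}(\mathcal A,v)=\inf_{v'\in[v]}\operatorname{snr}(\mathcal A,v')$.

The class $[v]$ fixes the noise level at every size, the length of every centered probabilistic value, and the angle between any two of them. A method may be tailored to all of this information.

A constant output is perfectly reproducible, so some link to the data must be required.

**Definition 2** (Faithfulness). A method is *faithful* on $[v]$ if there are real numbers $\alpha_s$ with $\sum_s\alpha_s\theta_s\neq0$ such that, on no $v'\in[v]$, $\mathbb EX$ is a negative multiple of $\sum_s\alpha_s\theta_s(v')$.

For instance, if the centered Shapley value is nonzero, it suffices that the expected output never has correlation exactly $-1$ with it. No accuracy, linearity or symmetry is required.

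The constant in our bound depends on the relative dimension of the values,

$$\omega=\min_W\Big\{\frac{\dim W}{n}+\max_s\operatorname{dist}(b_s,W)\Big\}\in\Big[\frac1n,1\Big],$$

where $W$ ranges over the subspaces of $H$.

**Theorem 1.** *For every $v$, every $m$, and every method with budget $m$ that is faithful on $[v]$,*

$$\operatorname{Rob}(\mathcal A,v)\le\min\Big\{4,\ 1+C\omega\log\frac e\omega\Big\}\cdot\frac{d}{(d-1)^2}\,m\gamma^* .$$

**Remark 1.** The Cramér–Rao inequality alone does not give this, since a biased method can be nearly constant on a large set of utilities. We show by a degree argument that the expected output of a faithful method must sweep out every direction in $H$. It must therefore move quickly somewhere, and there its variance is large. Topological obstructions to replicability appear in learning theory (Chase et al. 2023; Dixon et al. 2023). Ahn et al. (2022) use the biased Cramér–Rao inequality for reproducibility in optimization.

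For bounded $\gamma^*$ and $m/n\to\infty$, Proposition 2 shows that $\mathrm{MSR}(\delta_{s^*})$ has robustness at least $(1-o(1))m\gamma^*/n$. This is a fixed-size estimator in the manner of Feldman and Zhang (2020). Theorem 1 is thus asymptotically tight within a factor of $4$. The next condition removes this factor.

**Assumption 1** (Regularity in the size). *With $x_s=\log\frac s{n-s}$,*

$$\|b_s-b_t\|+|\log\sigma_s-\log\sigma_t|\le L|x_s-x_t|\qquad\text{for all }s,t\in[d].$$

This allows power-law dependence on $s$ and $n-s$. It does not restrict the learning curve $\mu_s$, the distribution of the noise, or its correlation across subsets.

**Proposition 3.** *Under Assumption 1, $\omega\le C_L\sqrt{(\log n)/n}$. Moreover, for $t\in[d]$, $w_t=\frac{t-1}{n-2}$ and $m\ge25d$,*

$$\operatorname{Rob}(\mathrm{WB}(w_t),v)\ge\frac md\Big[\gamma_t-C_L\gamma^*(1+\gamma^*)\Big(\sqrt{d/m}+\min(t,n-t)^{-1/2}\Big)\Big].$$

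*The term $\min(t,n-t)^{-1/2}$ can be dropped if $t\in\{1,d\}$.*

Theorem 1 and Proposition 3 together give our main conclusion.

**Corollary 1.** *Let $n\to\infty$ and $m/n\to\infty$. Suppose that Assumption 1 holds, that $L$ and $\gamma^*$ stay bounded, and that either $\min(s^*,n-s^*)\to\infty$ or $s^*\in\{1,d\}$. Then, with $w^*=\frac{s^*-1}{n-2}$,*

$$\sup_{\mathcal A\text{ faithful}}\operatorname{Rob}(\mathcal A,v)\ \sim\ \frac{m\gamma^*}{n}\ \sim\ \operatorname{Rob}(\mathrm{WB}(w^*),v).$$

In words, the most robust method is a weighted Banzhaf value. Its weight is the fraction of data at which an additive model explains the largest share of the variance.

### 3.3 Robustness among Semi-values

Within the semi-values, Assumption 1 is unnecessary. Define

$$N(P)=\sum_sa_s(P)\sigma_s,\qquad\Gamma(P)=\frac{\|\psi(v;P)\|^2}{N(P)^2}.$$

A method is *unbiased for $P$* if $\mathbb EX=\psi(\cdot;P)$ on every stochastic utility function. Covariances are regarded as operators on $H$.

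**Theorem 2.** *Let $v$ be arbitrary and $0<\epsilon<1$.*

*(a) For every method with budget $m$ that is unbiased for $P$, some member of $[v]$ has*

$$\tfrac1d\operatorname{tr}\operatorname{Cov}(X)\ge(\det\operatorname{Cov}(X))^{1/d}\ge N(P)^2/m .$$

*Hence $\operatorname{Rob}(\mathcal A,v)\le m\Gamma(P)/d$.*

*(b) If $m\ge Cd^2(1+\gamma^*)^2/\epsilon^3$, some unbiased method has $\frac1d\operatorname{tr}\operatorname{Cov}(X)\le(1+\epsilon)N(P)^2/m$ throughout $[v]$. If $m\ge Cd/\epsilon^2$, the same holds with an extra factor $1+\gamma^*$.*

*(c) The minimum of $N$ and the maximum of $\Gamma$ over all semi-values are each attained by a weighted Banzhaf value. In either problem, every optimal $P$ is supported on the optimal weights.*

**Remark 2.** Minimizing $N$ is the budgeted counterpart of the determinant criterion of Li and Yu (2023), and maximizing $\Gamma$ is the criterion of Definition 1. A Beta Shapley value has full support, so it is optimal only if all weights tie. The allocation of evaluations in (b) is that of Neyman (1934). The key observation is that, after centering, the resulting error $N(P)$ is *linear* in $P$. Mixing weights therefore averages out no noise, although it may cancel signal.

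### 3.4 Rank Correlation

The worst member of $[v]$ may have tied values, which makes a worst-case statement about ranks uninformative. We therefore also prove an average-case bound. For an orthogonal map $Q$ of $H$, let $v_Q\in[v]$ be given by

$$v_Q(S)=\mu_s+\langle Q\theta_s,z_S\rangle+\sigma_s\xi_S,\tag{1}$$

with independent standard Gaussian $\xi_S$ and $v_Q(\emptyset)=v_Q([n])=0$.

**Theorem 3.** *Let $Q$ be Haar distributed. Run any method with budget $m$ on $v_Q$, and put $F(Q)=\mathbb E[X\mid Q]$. For every unit vector $e\in H$,*

$$\mathbb E\|X-F(Q)\|^2\ge\frac{(d-1)^2}{d\,m\gamma^*}\big(\mathbb E\langle F(Q),Qe\rangle\big)^2 .$$

**Corollary 2.** *In the setting of Corollary 1, let $m\gamma^*/n\to\lambda\in(0,\infty)$. Let $\rho(\mathcal A)$ be the expected Spearman coefficient between two runs on the same Haar-random $v_Q$, with ties broken at random. Then*

$$\rho(\mathrm{WB}(w^*))\to\frac6\pi\arcsin\frac{\lambda}{2(1+\lambda)}\ \ge\ 1-\frac{2\sqrt3}{\pi\lambda}.$$

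*Let $\epsilon\le\frac3{2\pi}$. Suppose that the ranking of $\mathcal A$ has expected Spearman coefficient at least $1-\epsilon$ with a fixed probabilistic value of $\mathbb E[v_Q\mid Q]$ whose centered part is nonzero. Then*

$$\limsup\rho(\mathcal A)\le1-\frac{(\sqrt{3/\pi}-\sqrt{2\epsilon})^2}{\lambda}.$$

For large $\lambda$ and small $\epsilon$, the inconsistency $1-\rho$ of the weighted Banzhaf value is thus within a factor approaching $2/\sqrt3\approx1.155$ of the best possible.

### 3.5 Determining the Weight in Advance

Let $\tau_s^2=\sigma_s^2+\|\theta_s\|^2$. Maximizing $\gamma_s$ is the same as maximizing $R_s^2=\|\theta_s\|^2/\tau_s^2=\gamma_s/(1+\gamma_s)$. This number can be estimated without estimating $\theta_s$, by evaluating weakly correlated pairs of subsets. The device comes from property testing (Matulef et al. 2010) and was applied to datamodels by Saunshi et al. (2023). Corollary 1 shows that it measures the quantity that governs robustness.

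**Proposition 4.** *Suppose that Assumption 1 holds and $\mathbb E(v(S)-\mu_s)^4\le\kappa\tau_s^4$ at every size, with $L$ and $\kappa$ known. Let $2^{-n/2}\le\epsilon\le\frac14$, $0<\delta<1$, and $T=1+2L\epsilon^{-1}\log n$. Then $O(\kappa\epsilon^{-4}T\log(2T/\delta))$ evaluations suffice to find, with probability at least $1-\delta$, a size $\hat s$ with*

$$R_{\hat s}^2\ge\max_sR_s^2-10\epsilon .$$

For fixed $L,\kappa,\epsilon,\delta$, this is $O(\log n\log\log n)$ trainings. The weight $w_{\hat s}$ is then fixed for all later runs, and Proposition 3 bounds its robustness.

## 4 Examples

**Power laws.** The vector $c_s\theta_s$ lists the centered effects of the individual data at size $s$. Suppose that it equals $s^{-a}$ times a fixed vector, and that $\sigma_s^2\propto s^{-b}$. Assumption 1 then holds with $L$ depending only on $a$ and $b$, because $\log s$ and $\log(n-s)$ are $1$-Lipschitz in $x_s$. With $\nu=1+b-2a$,

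$$\gamma_s\propto s^\nu(n-s),\qquad w^*\to\frac{\max(\nu,0)}{1+\max(\nu,0)}.$$

The optimal weight tends to $1/2$ exactly when $b=2a$, that is, when the effects and the noise standard deviation decay at the same rate. Every limiting weight in $[0,1)$ occurs.

**Exact values with one seed.** The formulation of Li and Yu (2023) cannot be extended to all covariances. The $\beta_s$ span the polynomials of degree at most $n-2$. So, for orthonormal $e_1,e_2\in H$, there is a deterministic utility $u$ with

$$\psi(u;\delta_w)=(2w-1)e_1+(6w^2-6w+1)e_2 .$$

This curve integrates to zero but never vanishes. If the noise is a random multiple of $u$, the exact centered Shapley value is noiseless, while every weighted Banzhaf value is noisy. Definition 1 gives no credit for such cancellations, since it takes the worst case over correlations.

## 5 Conclusion

Under Definition 1, the reproducibility of data valuation is governed by the single number $m\gamma^*/n$. For regular utilities and $m\gg n$, a weighted Banzhaf value reaches this limit, and no faithful use of adaptivity, regularization or rounding improves on it asymptotically. This accounts for the advantage of weighted Banzhaf values without a noise model, and it identifies what to measure when choosing the weight.

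## 6 Limitations

Our optimality is a worst case over $[v]$, or an average over rotations. On a particular utility, a method may do better by exploiting sparse values, learnable interactions or correlated noise. Our estimators need a fresh seed for each training. We do not know whether the factor $4$ is necessary when $\omega$ is large, and the constant for Spearman's coefficient is not sharp. Proposition 4 has additive accuracy, so it becomes expensive when $\gamma^*$ is very small. Finally, we report no experiments, and we do not address which value is most effective for a downstream task.

## References

Ahn, K., P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir (2022). "Reproducibility in Optimization: Theoretical Framework and Limits". arXiv:2202.04598.

Chase, Z., S. Moran, and A. Yehudayoff (2023). "Stability and Replicability in Learning". *FOCS*.

Diaconis, P. and M. Shahshahani (1987). "Time to Reach Stationarity in the Bernoulli–Laplace Diffusion Model". *SIAM Journal on Mathematical Analysis*, vol. 18.

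Dixon, P., A. Pavan, J. Vander Woude, and N. V. Vinodchandran (2023). "List and Certificate Complexities in Replicable Learning". *NeurIPS*.

Dubey, P., A. Neyman, and R. J. Weber (1981). "Value Theory Without Efficiency". *Mathematics of Operations Research*, vol. 6.

Feldman, V. and C. Zhang (2020). "What Neural Networks Memorize and Why: Discovering the Long Tail via Influence Estimation". *NeurIPS*.

Fried, M. (2026). "What Semivalues Cannot See: The Information Content of Anonymous Marginal Values". arXiv:2607.07013.

Ghorbani, A. and J. Zou (2019). "Data Shapley: Equitable Valuation of Data for Machine Learning". *ICML*.

Gill, R. D. and B. Y. Levit (1995). "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound". *Bernoulli*, vol. 1.

Ilyas, A., S. M. Park, L. Engstrom, G. Leclerc, and A. Madry (2022). "Datamodels: Predicting Predictions from Training Data". arXiv:2202.00622.

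Kwon, Y. and J. Zou (2022). "Beta Shapley: A Unified and Noise-reduced Data Valuation Framework for Machine Learning". *AISTATS*.

Li, W. and Y. Yu (2023). "Robust Data Valuation with Weighted Banzhaf Values". *NeurIPS*.

Li, W. and Y. Yu (2024). "One Sample Fits All: Approximating All Probabilistic Values Simultaneously and Efficiently". *NeurIPS*.

Li, W., Y. Yu, and B. K. H. Low (2026). "Adalina: Adaptive Linear Approximation for the Shapley Value and Beyond". arXiv:2604.08438.

Liu, Z., K. Lee, Y. Zhang, and W. Tang (2026). "First-Order Efficiency for Probabilistic Value Estimation via A Statistical Viewpoint". arXiv:2605.02827.

Matulef, K., R. O'Donnell, R. Rubinfeld, and R. A. Servedio (2010). "Testing Halfspaces". *SIAM Journal on Computing*, vol. 39.

Milnor, J. (1965). *Topology from the Differentiable Viewpoint*. University Press of Virginia.

Neyman, J. (1934). "On the Two Different Aspects of the Representative Method". *Journal of the Royal Statistical Society*, vol. 97.

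Saunshi, N., A. Gupta, M. Braverman, and S. Arora (2023). "Understanding Influence Functions and Datamodels via Harmonic Analysis". *ICLR*.

Tamine, M., B. Heymann, M. Vono, and P. Loiseau (2025). "On the Impact of the Utility in Semivalue-based Data Valuation". arXiv:2502.06574.

Wang, J. T. and R. Jia (2023). "Data Banzhaf: A Robust Data Valuation Framework for Machine Learning". *AISTATS*.

Witter, R. T., Y. Liu, and C. Musco (2025). "Regression-adjusted Monte Carlo Estimators for Shapley Values and Probabilistic Values". *NeurIPS*.

## A Proofs for the Propositions

### A.1 Proof for Proposition 1

The coefficient of $v(S)$ in $\phi(v)$ is $p_s\mathbf 1_S-p_{s+1}\mathbf 1_{[n]\setminus S}$. Its projection is zero for $s\in\{0,n\}$, and is $(p_s+p_{s+1})z_S/c_s$ otherwise. Since $\binom ns=\binom{n-2}{s-1}c_s^2$,

$$\Pi\phi(\mathbb Ev)=\sum_{s=1}^dc_s\binom{n-2}{s-1}(p_s+p_{s+1})\theta_s .$$

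For a semi-value, $p_s+p_{s+1}=\int w^{s-1}(1-w)^{n-1-s}\,\mathrm dP(w)$. ∎

### A.2 Proof for Proposition 2

Let $\tau^2=\sigma(q)^2+\|\theta(q)\|^2=\sum_sq_s\tau_s^2$. By convexity,

$$\|\theta(q)\|^2\le\sum_sq_s\|\theta_s\|^2\le\gamma^*\sigma(q)^2 .\tag{2}$$

Fix the numbers $\hat\mu_s$ and a vector $y\in H$. For one sample from $q$, let $Z=(v(S)-\hat\mu_s-\langle y,z_S\rangle)z_S$. At each size, the residual of the additive fit is orthogonal to $1$ and to $z_S$. Therefore $\mathbb EZ=\theta(q)-y$ and

$$\mathbb E\|Z\|^2=d\Big(\sigma(q)^2+\sum_sq_s(\hat\mu_s-\mu_s)^2+\|\theta(q)-y\|^2\Big).\tag{3}$$

The first stage gives $\mathbb E\sum_sq_s(\hat\mu_s-\mu_s)^2=\tau^2/K$. Taking $y=0$ in (3) gives $\mathbb E\|\tilde\theta-\theta(q)\|^2\le2\tau^2/K$. Conditioning on the first two stages and taking $y=\tilde\theta$ shows that $\mathbb EX=\theta(q)$ and

$$\mathbb E\|X-\theta(q)\|^2\le\frac dM\Big(\sigma(q)^2+\frac{3\tau^2}K\Big).$$

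Finally, $1/K\le\eta$, $M\ge(1-4\eta)m$, and $\tau^2\le(1+\gamma^*)\sigma(q)^2$ by (2). ∎

### A.3 Proof for Proposition 3

**The dimension.** Partition $[-\log n,\log n]$ into at most $1+2L\epsilon^{-1}\log n$ intervals of length at most $\epsilon/L$. From each interval that contains some $x_s$, choose one such size. Call the resulting set $\mathcal T_\epsilon$. Every $b_s$ is within $\epsilon$ of some $b_t$ with $t\in\mathcal T_\epsilon$. Taking $W=\operatorname{span}\{b_t:t\in\mathcal T_\epsilon\}$ and $\epsilon=\sqrt{(\log n)/n}$ gives the bound on $\omega$.

**Concentration of the size.** Let $q_s\propto c_s\beta_s(w_t)$, and set

$$f(s)=e^{L|x_s-x_t|}-1,\qquad\Delta^2=\sum_sq_sf(s)^2 .$$

We claim that

$$\Delta^2\le C_L/\min(t,n-t).\tag{4}$$

If $t\in\{1,d\}$, then $q=\delta_t$ and $\Delta=0$. Otherwise assume, by symmetry, that $2\le t\le n/2$. Let $s=1+\mathrm{Bin}(n-2,w_t)$, which has law $\beta(w_t)$ and mean $t$. Convexity gives $\mathbb Ec_s\ge c_t$. The binomial theorem gives $\mathbb Ec_s^2\le1/(w_t(1-w_t))\le4c_t^2$. By the Cauchy–Schwarz inequality, $\Delta^2\le2(\mathbb Ef(s)^4)^{1/2}$.

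Let $D=|s-t|$, and split the expectation in two.

- If $D\le t/2$, then $|x_s-x_t|\le4D/t\le2$, so $f(s)\le C_LD/t$. Also $\mathbb ED^4\le4t^2$.
- If $D>t/2$, then $e^{|x_s-x_t|}\le2\max(s,t)^2\le18D^2$. Bernstein's inequality gives $\mathbb P(D\ge y)\le2e^{-y/5}$ for $y\ge t/2$.

Each part contributes at most $C_L/t^2$ to $\mathbb Ef(s)^4$. This proves (4).

**The robustness.** Assumption 1 and $\|b_s\|\le1$ imply

$$|\sigma_s-\sigma_t|\le\sigma_tf(s),\qquad\|\theta_s-\theta_t\|\le\sqrt{\gamma^*}\,\sigma_tf(s).\tag{5}$$

Hence $\|\theta(q)\|^2\ge\sigma_t^2(\gamma_t-2\gamma^*\Delta)$ and $\sigma(q)^2\le\sigma_t^2\big((1+\Delta)^2+\gamma^*\Delta^2\big)$. Together with (2), this gives

$$\gamma^*\ge\frac{\|\theta(q)\|^2}{\sigma(q)^2}\ge\gamma_t-\gamma^*\big(4\Delta+(1+\gamma^*)\Delta^2\big).$$

The middle ratio is constant on $[v]$. By Proposition 2, the robustness is at least this ratio times $\frac md(1-7\eta(1+\gamma^*))$. Now apply (4). ∎

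### A.4 Proof for Proposition 4

Fix $s$ and draw a uniform subset $S$ of that size. Obtain $S'$ by applying each transposition of $[n]$ at rate $1/n$ for time $\log(1/\epsilon)$. Let $S''$ be an independent uniform subset of size $s$. Evaluate the three subsets with fresh seeds, obtaining $Y,Y',Y''$.

We use the spectrum of this chain (Diaconis and Shahshahani 1987). Its generator is self-adjoint, with eigenvalues $-j(n+1-j)/n$ for $0\le j\le\min(s,n-s)$. The eigenspace for $j=0$ consists of the constants, and that for $j=1$ of the functions $\langle y,z_S\rangle$. Expanding $S\mapsto\mathbb Ev(S)$ in these eigenspaces gives

$$\epsilon\|\theta_s\|^2\le\operatorname{Cov}(Y,Y')\le\epsilon\|\theta_s\|^2+\epsilon^{2-2/n}\tau_s^2 .$$

Put $A=\mathbb E(Y-Y')^2$ and $B=\mathbb E(Y-Y'')^2=2\tau_s^2$. Then $0\le A\le B$. Since $\epsilon^{-2/n}\le2$,

$$R_s^2\le\frac{1-A/B}{\epsilon}\le R_s^2+2\epsilon .$$

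Both squared differences have variance at most $16\kappa\tau_s^4$. A median of means over $O(\kappa\epsilon^{-4}\log(2T/\delta))$ independent triples therefore estimates $A$ and $B$ within $\epsilon^2\tau_s^2$, except with probability $\delta/T$. The ratio $A/B$ is then known within $2\epsilon^2$, and $R_s^2$ within $4\epsilon$.

Do this for every size in the set $\mathcal T_\epsilon$ of Appendix A.3, and return the size with the largest estimate. Some $t\in\mathcal T_\epsilon$ has $\|b_t\|\ge1-\epsilon$, and hence $R_t^2\ge R_{s^*}^2-2\epsilon$. The selection loses at most a further $8\epsilon$. ∎

## B Prerequisites and Proof for Theorem 1

We restrict attention to the members of $[v]$ obtained by reflections. We show that a faithful method maps this family onto the whole sphere of directions, and then compare volumes. Let $\mathbb S$ be the unit sphere of $H$, of dimension $k=d-1$.

### B.1 Lemmas

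**Lemma 1.** *In (1), replace $Q\theta_s$ by a smooth function $\vartheta_s(y)\in H$ of a finite-dimensional parameter $y$. For any method with budget $m$, the map $F(y)=\mathbb E_yX$ is smooth, and*

$$DF=\mathbb E[(X-F)\ell^\top],\qquad J:=\mathbb E\ell\ell^\top=\mathbb E\sum_{t=1}^mg_tg_t^\top .$$

*Here $S_t$ is the $t$-th queried subset, $\xi_t$ is its Gaussian noise,*

$$g_t=\nabla_y\langle\vartheta_{s_t}(y),z_{S_t}\rangle/\sigma_{s_t},\qquad\ell=\sum_t\xi_tg_t .$$

*Proof.* Queries of $\emptyset$ or $[n]$, and repeated subset–seed pairs, have known answers. We may thus assume that the method makes exactly $m$ queries, none of these kinds. Then $\xi_t$ is standard Gaussian, independently of the method's coins, the earlier answers and $S_t$.

The likelihood ratio of the transcript under $y'$ against $y$ is $\exp\sum_t(h_t\xi_t-h_t^2/2)$, where

$$h_t=\langle\vartheta_{s_t}(y')-\vartheta_{s_t}(y),z_{S_t}\rangle/\sigma_{s_t}.$$

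There are finitely many subsets. So, for $y'$ near $y$, each derivative of this ratio is bounded by $c\exp(c\sum_t|\xi_t|)$ for some finite $c$. This bound and $X$ are both square-integrable, which permits differentiation under the expectation. Hence $F$ is smooth and $DF=\mathbb E[X\ell^\top]$. The terms $\xi_tg_t$ are martingale differences, which gives $\mathbb E\ell=0$ and the formula for $J$. ∎

**Lemma 2.** *For square-integrable random vectors $Y,\ell$ of equal dimension,*

$$(\det\mathbb EY\ell^\top)^2\le\det\mathbb EYY^\top\cdot\det\mathbb E\ell\ell^\top .$$

*Proof.* If either matrix on the right is singular, so is $\mathbb EY\ell^\top$. Otherwise, linear changes of variables make both matrices the identity. Then $\mathbb EY\ell^\top$ has operator norm at most $1$, by the Cauchy–Schwarz inequality. ∎

For $u\in\mathbb S$, let $Q_u=I-2uu^\top$.

**Lemma 3.** *Let $e\in\mathbb S$. Let $G:\mathbb S\to\mathbb S$ be smooth, with $G(-u)=G(u)$ and $G(u)\ne-Q_ue$ for all $u$. Then $G$ is surjective.*

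*Proof.* We use the degree modulo $2$ (Milnor 1965, §4). Consider a smooth map from a closed manifold to a connected manifold of the same dimension. The parity of the number of preimages of a regular value does not depend on that value, and it is invariant under smooth homotopy.

Both $G$ and $G_0(u)=Q_ue$ are defined on the projective space $\mathbb S/\{\pm1\}$. They are nowhere antipodal, so normalizing $(1-t)G+tG_0$ gives a smooth homotopy between them. The only preimage of $-e$ under $G_0$ is the point $\{\pm e\}$. The differential there is $\dot u\mapsto-2\dot u$, which is invertible. Thus $G_0$, and hence $G$, has odd degree. A point missed by $G$ would be a regular value with no preimage, a contradiction. ∎

**Lemma 4.** *Let $h(u)=\max_s|\langle u,b_s\rangle|$. For $u$ uniform on $\mathbb S$, $\mathbb E(2h(u))^k\le2d$.*

*Proof.* For $\|b\|\le1$, polar coordinates give

$$\mathbb E|2\langle u,b\rangle|^k\le\frac{\int_0^{\pi/2}(2\cos\varphi)^k\sin^{k-1}\varphi\,\mathrm d\varphi}{\int_0^{\pi/2}\sin^{k-1}\varphi\,\mathrm d\varphi}\le\frac{2\int_0^{\pi/2}\sin^{k-1}(2\varphi)\,\mathrm d\varphi}{\int_0^{\pi/2}\sin^{k-1}\varphi\,\mathrm d\varphi}=2 .$$

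Sum over the $d$ sizes. ∎

### B.2 Proof for Theorem 1

**Step 1: a volume bound.** There is nothing to prove if $\operatorname{Rob}(\mathcal A,v)=0$. Otherwise fix any finite $\lambda$ with $0<\lambda\le\operatorname{Rob}(\mathcal A,v)$.

Run the method on $v_{Q_u}\in[v]$, and let $F(u)$ be its expected output. By Lemma 1, $F$ is smooth. It never vanishes, because the robustness is positive. It is even, because $Q_{-u}=Q_u$.

Let $G=F/\|F\|$, and let $e$ be the direction of $\sum_s\alpha_s\theta_s$ from Definition 2. Faithfulness says that $G(u)\ne-Q_ue$. By Lemma 3, $G$ is surjective. The area formula then gives, for uniform $u$,

$$\mathbb E_u|\det DG(u)|\ge1 .\tag{6}$$

Fix $u$, and let $Y$ be the projection of $(X-F)/\|F\|$ onto the $k$-dimensional space $H\cap G(u)^\perp$. Then $\mathbb E\|Y\|^2\le1/\lambda$, so the AM–GM inequality gives $\det\mathbb EYY^\top\le(\lambda k)^{-k}$ on that space. By Lemma 1, $DG(u)=\mathbb EY\ell^\top$, where $\ell$ lies in the tangent space $T_u=H\cap u^\perp$. Lemma 2 yields

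$$|\det DG(u)|\le(\lambda k)^{-k/2}\sqrt{\det J(u)} .$$

Combining this with (6),

$$\lambda\le\frac1k\Big(\mathbb E_u\sqrt{\det J(u)}\Big)^{2/k}.\tag{7}$$

**Step 2: the constant $4$.** For a query $S$ with $z=z_S$, the gradient in Lemma 1 is

$$g=-2\sqrt{\gamma^*}\big(\langle u,b_s\rangle z^\perp+\langle u,z\rangle b_s^\perp\big),\tag{8}$$

where $\perp$ denotes projection onto $T_u$. By the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$|\langle u,b_s\rangle|\,\|z^\perp\|+\|b_s^\perp\|\,|\langle u,z\rangle|\le\|b_s\|\,\|z\|\le\sqrt d .$$

This holds for every subset, so it also holds for adaptively chosen ones. With $B=dm\gamma^*$, we get $\operatorname{tr}J\le4B$ and $\det J\le(4B/k)^k$. Now (7) gives $\lambda\le4B/k^2$.

**Step 3: the sharp constant.** By enlarging $C$, we may assume $\omega\le1/4$. Let $W$ attain $\omega$, and put $r=\dim W$ and $\varrho=\max_s\operatorname{dist}(b_s,W)$. Since $\|b_{s^*}\|=1$, we have $r\ge1$. Also $\epsilon:=r/k\le2\omega\le1/2$.

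Choose a subspace $T'\subseteq T_u\cap W^\perp$ of dimension $k-r$. By (8), the projection of $g$ onto $T'$ has norm at most $2\sqrt{d\gamma^*}\,(h(u)+\varrho)$. So the diagonal block of $J$ on $T'$ has trace at most $B(2h+2\varrho)^2$. The complementary block has trace at most $4B$.

The determinant of a positive semi-definite matrix is at most the product of the determinants of its diagonal blocks. Applying the AM–GM inequality to each block,

$$\det J\le\Big(\frac{B(2h+2\varrho)^2}{k-r}\Big)^{k-r}\Big(\frac{4B}{r}\Big)^r .$$

Lemma 4 and the inequalities of Jensen and Minkowski give

$$\mathbb E_u(2h+2\varrho)^{k-r}\le\big((2d)^{1/k}+2\varrho\big)^{k-r}\le\big((2d)^{1/k}+2\varrho\big)^k .$$

Substituting into (7),

$$\lambda\le\frac B{k^2}\cdot(1-\epsilon)^{-(1-\epsilon)}\Big(\frac4\epsilon\Big)^{\epsilon}\big((2d)^{1/k}+2\varrho\big)^2 .$$

The logarithm of the factor after $B/k^2$ is at most

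$$\epsilon+\epsilon\log\frac4\epsilon+\frac{2\log(2d)}k+4\varrho .$$

Since $\epsilon\le2\omega$, $\varrho\le\omega$ and $\omega\ge1/n$, this is $O(\omega\log(e/\omega))$, and in particular it is bounded. The factor is therefore at most $1+C\omega\log(e/\omega)$. As $\lambda\le\operatorname{Rob}(\mathcal A,v)$ was arbitrary, the theorem follows. ∎

## C Proofs for the Remaining Results

### C.1 Proof for Theorem 2

Write $a_s=a_s(P)$ and $N=N(P)$.

(a) Apply Lemma 1 to $\vartheta_s(y)=\theta_s+\sigma_sy$ with $y\in H$, at the point $y=0$. The utility there belongs to $[v]$. Unbiasedness gives $F(y)=\psi(v;P)+Ny$, so $DF=NI$. Also $g_t=z_{S_t}$, so $\operatorname{tr}J=md$ and $\det J\le m^d$. Lemma 2 gives $N^{2d}\le m^d\det\operatorname{Cov}(X)$. The inequality for the trace is AM–GM.

(b) By Proposition 2, there is an integer $m_0\le Cd(1+\gamma^*)^2/\epsilon^2$ such that $\mathrm{MSR}(\delta_s)$ has mean squared error at most $(1+\epsilon/3)d\sigma_s^2/m_s$ for every budget $m_s\ge m_0$. Suppose that $dm_0\le\epsilon m/3$. Run these estimators independently, with budgets

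$$m_s=m_0+\lfloor(m-dm_0)a_s\sigma_s/N\rfloor,$$

and combine their outputs with the weights $a_s$. The result is unbiased. Its mean squared error is at most

$$\frac{(1+\epsilon/3)\,dN^2}{m-dm_0}\le\frac{(1+\epsilon)\,dN^2}m .$$

For the second claim, compute each $\hat\mu_s$ from $\lceil3/\epsilon\rceil$ samples. This uses at most $\epsilon m/3$ evaluations. Spend the rest on samples from $q_s=a_s\sigma_s/N$, and average the vectors $(N/\sigma_s)(v(S)-\hat\mu_s)z_S$. Given the $\hat\mu_s$, these are independent and unbiased. Their expected squared norm is at most $dN^2(1+\gamma^*)(1+\epsilon/3)$, which gives the claim.

(c) The function $w\mapsto N(\delta_w)$ is positive and continuous, and $N(P)=\int N(\delta_w)\,\mathrm dP(w)$. This proves both assertions about $N$. For $\Gamma$,

$$\|\psi(v;P)\|\le\int\sqrt{\Gamma(\delta_w)}\,N(\delta_w)\,\mathrm dP(w)\le N(P)\max_w\sqrt{\Gamma(\delta_w)} .$$

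The last inequality is strict unless $P$ is supported on the maximizers. ∎

### C.2 Proof for Theorem 3

The argument is an integration by parts, as in the van Trees inequality (Gill and Levit 1995), carried out on the orthogonal group.

Extend $e$ to an orthonormal basis $e,e_1,\dots,e_k$ of $H$. Let $A_j=e_je^\top-ee_j^\top$, and let $D_j$ denote the derivative at $y=0$ along $Q\exp(yA_j)$. By invariance of the Haar measure, $\mathbb ED_j\langle F(Q),Qe_j\rangle=0$. Since $A_je_j=-e$, this reads

$$\mathbb E\langle F,Qe\rangle=\mathbb E\langle D_jF,Qe_j\rangle .$$

By Lemma 1, $D_jF=\mathbb E[(X-F)\ell_j\mid Q]$ for the corresponding score $\ell_j$. Summing over $j$ and applying the Cauchy–Schwarz inequality gives

$$k^2\big(\mathbb E\langle F,Qe\rangle\big)^2\le\mathbb E\|X-F\|^2\cdot\sum_j\mathbb E\ell_j^2 .$$

Consider a query $S$, and put $z=Q^\top z_S$. Its contribution to the last sum is

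$$\sigma_s^{-2}\sum_j\big(\langle e,\theta_s\rangle\langle e_j,z\rangle-\langle e_j,\theta_s\rangle\langle e,z\rangle\big)^2\le\frac{\|\theta_s\|^2\|z\|^2}{\sigma_s^2}\le d\gamma^*,$$

by Lagrange's identity. Hence $\sum_j\mathbb E\ell_j^2\le dm\gamma^*$. ∎

### C.3 Proof for Corollary 2

For $y\in\mathbb R^n$, its centered rank vector, scaled to unit length, is

$$U_i(y)=\sqrt{\frac3{n(n^2-1)}}\sum_j\operatorname{sgn}(y_i-y_j),$$

where ties between distinct coordinates are resolved by the random tie-breaking. The Spearman coefficient of $y$ and $y'$ is $\langle U(y),U(y')\rangle$.

**The bound for all methods.** Let $e$ be the direction of the given centered value of $\mathbb Ev$, and put $y=Qe$. Since $y$ is uniform on $\mathbb S$, we have $\mathbb E|y_1-y_2|\sim2/\sqrt{\pi n}$. Thus

$$\mathbb E\langle U(y),y\rangle=\sqrt{\frac3{n(n^2-1)}}\binom n2\mathbb E|y_1-y_2|\to\sqrt{3/\pi}.$$

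The hypothesis gives $\mathbb E\|U(X)-U(y)\|^2\le2\epsilon$. Hence $\mathbb E\langle U(X),y\rangle\ge\sqrt{3/\pi}-\sqrt{2\epsilon}-o(1)$. Now apply Theorem 3 to the method that returns $U(X)$. For that method, the left side of Theorem 3 equals $1-\rho(\mathcal A)$.

**The weighted Banzhaf value.** Rescale so that $\sigma_{s^*}=1$, and let $q$ be the size distribution of $\mathrm{WB}(w^*)$. With the sum running over the third stage, write

$$X=Q\theta(q)+\frac1M\sum_t\xi_tz_{S_t}+E .$$

Given $Q$ and the first two stages, $E$ is the mean of $M$ independent copies of

$$\big((\sigma_s-1)\xi+\mu_s-\hat\mu_s+\langle Q\theta_s-\tilde\theta,z_S\rangle\big)z_S,$$

minus its expectation. The calculation in Appendix A.2, with (4) and (5), gives

$$\mathbb E\|E\|^2\le\frac dM\Big((1+\gamma^*)\Delta^2+\frac{3\tau^2}K\Big)=o(d/M).$$

The coordinates of $E$ are exchangeable, so $\sqrt ME_i\to0$ in probability.

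Consider the first three coordinates. Given $Q$ and the subsets, $M^{-1/2}\sum_t\xi_tz_{S_t}$ is Gaussian with covariance $M^{-1}\sum_tz_{S_t}z_{S_t}^\top$. Each entry of this matrix has mean $\Pi_{ij}$ and variance at most $d/M\to0$. The noise in these coordinates therefore converges to $\mathcal N(0,I_3)$, independently of $Q$.

By (4) and (5), $M\|\theta(q)\|^2/d\to\lambda$. So the first three coordinates of $\sqrt MQ\theta(q)$ converge to $\mathcal N(0,\lambda I_3)$. For two runs, the pairs $\sqrt M(X_i,X_i')$, $i\le3$, thus converge to independent Gaussian pairs with correlation $r=\lambda/(1+\lambda)$. By exchangeability and the arcsine formula for Gaussian signs,

$$\rho(\mathrm{WB}(w^*))=3\,\mathbb E\big[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(X_1'-X_3')\big]+O(1/n)\to\frac6\pi\arcsin\frac r2 .$$

The last function is convex on $[0,1]$. At $r=1$ it equals $1$ and has slope $2\sqrt3/\pi$. It is therefore at least $1-\frac{2\sqrt3}\pi(1-r)\ge1-\frac{2\sqrt3}{\pi\lambda}$. ∎
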